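# FIXP-completeness of affine second-order cone constrained variational inequalities, with a sharp threshold for Coulomb friction

Claude

*Autonomous unpublished manuscript*

**Keywords:** Second-order cone; Variational inequality; Fischer–Burmeister function; FIXP; Coulomb friction

**Abstract.** Solving an affine, not necessarily monotone, variational inequality with rational data over a product of unit discs is shown to be FIXP-complete. The problem remains FIXP-hard if the disc is replaced by any compact convex semialgebraic set that is not a polytope, whereas it belongs to PPAD for rational polytopes. For discs, finding a point at distance less than one from a solution in every block is FIXP$_a$-complete, even when every Karush–Kuhn–Tucker point is strictly complementary and has a nonsingular Fischer–Burmeister Jacobian. As an application, we consider the discrete three-dimensional Coulomb friction problem with a fixed rational coefficient $\mu>0$ and arbitrary rational symmetric matrices $I\preceq W\preceq\kappa I$. Let $\kappa^*=(\sqrt{1+\mu^2}+1)/(\sqrt{1+\mu^2}-1)$. For fixed rational $\kappa<\kappa^*$ the solution is unique and can be approximated in polynomial time. For every fixed rational $\kappa>\kappa^*$ the problem is FIXP-complete.

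## 1. Introduction

The Fischer–Burmeister (FB) function is a standard tool for variational inequalities with polyhedral constraints [2]. It was extended to the second-order cone in the hope that conic problems could be treated in the same way [3]. Sun and Zhang [1] carried out this program for second-order cone constrained variational inequalities (SOCCVIs). They wrote the Karush–Kuhn–Tucker (KKT) conditions as an equation $\Phi_{FB}=0$, gave conditions for a nonsingular Jacobian, and proposed a damped Newton method. Its limit points are stationary points of $\|\Phi_{FB}\|^2$, and it converges superlinearly under those conditions. For optimization problems, nonsingularity was later studied without strict complementarity [4].

These results concern local behavior and stationarity. They leave open whether finding a solution is harder over second-order cones than over polyhedra. For affine problems on simple compact sets, finding a point with a small *residual* belongs to the class PPAD in both cases. Such a point need not be close to a solution. Etessami and Yannakakis [5] introduced the classes FIXP and FIXP$_a$ to describe the computation of exact solutions and of points near them. The class FIXP$_a$ contains PPAD, and its complete problems are not known to be NP search problems.

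In this paper, we settle the question for affine problems with rational data and no monotonicity assumption.

- Over a product of discs, the problem is FIXP-complete. Every compact convex semialgebraic set other than a polytope gives FIXP-hardness (Theorem 3.1).
- Over discs, the origin is within distance one of every solution in each block. Any improvement on this bound is FIXP$_a$-complete, even if the nonsingularity sought in [1] holds at every KKT point (Theorem 4.1).
- For the discrete Coulomb friction problem, we find the exact condition number at which polynomial-time approximability gives way to FIXP-completeness (Theorem 5.1).

Kapron and Samieefar [6] studied the PPAD-completeness of approximate variational inequalities. General techniques for membership in FIXP and PPAD are given in [7,8]. Affine problems over a single Euclidean ball are treated in [9]. The principle that curved constraints cause real algebraic hardness appears, for feasibility problems, in the work of Miltzow and Schmiermann [10], who use Taylor approximations. Our reduction in Section 3 is exact. It uses normal cones to force two vectors to be parallel, and then multiplies as in von Staudt's classical construction. For friction, uniqueness for small coefficients is classical [11], and Baraff [12] proved NP-hardness of deciding whether admissible rigid-body contact forces exist. The friction problems considered here always have solutions.

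The second-order cone is $\mathcal K^m=\{(s_0;\bar s)\in\mathbb R\times\mathbb R^{m-1}: s_0\ge\|\bar s\|\}$. Its Jordan product and FB operator are
$$
s\cdot\lambda=(s^T\lambda;\ s_0\bar\lambda+\lambda_0\bar s),\qquad 
\phi_{FB}(s,\lambda)=s+\lambda-\sqrt{s^2+\lambda^2}.
$$

Fix a nonempty compact convex set $S\subset\mathbb R^r$. An instance of $\mathrm{AVI}(S)$ is an affine mapping $F(x)=Mx+q$ on $\mathbb R^{rp}$ with rational coefficients. The problem is to find $x=(x_1;\dots;x_p)\in S^p$ such that
$$
\langle F(x),x'-x\rangle\ge0,\qquad\forall x'\in S^p. \tag{1.1}
$$
A solution always exists. Condition (1.1) says that each block $x_i$ minimizes $\xi\mapsto F_i(x)^T\xi$ over $S$. We call $F_i$ the *force* on that block.

For the unit disc $\mathbb B\subset\mathbb R^2$, problem (1.1) is the SOCCVI with constraints $(1;x_i)\in\mathcal K^3$. With multipliers $\lambda_i=(\lambda_{i0};\bar\lambda_i)$, its KKT system is
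$$
\Phi_{FB}(x,\lambda)=\Big(F_i(x)-\bar\lambda_i;\ \ \phi_{FB}\big((1;x_i),\lambda_i\big)\Big)_{i=1}^p=0. \tag{1.2}
$$
Each solution has exactly one multiplier, namely $\lambda_i=(\|F_i(x)\|;F_i(x))$.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $\mathbf 1$ is the vector of ones, $JP$ is the Jacobian of a mapping $P$, and $L_s$ is the matrix of $\lambda\mapsto s\cdot\lambda$.

## 2. Preliminaries

We recall the definitions from [5]. A basic FIXP problem asks for a fixed point of a continuous self-mapping of a rational polytope. The mapping is given by a circuit with rational constants and gates $+,-,\times,/,\max,\min$ and roots. The class FIXP is the closure of these problems under *SL-reductions*. In such a reduction, instances are mapped in polynomial time, and each coordinate of a solution is recovered from one coordinate of any solution of the new instance by a polynomial-time computable rational affine function.

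The corresponding class FIXP$_a$ asks for a rational point within $\varepsilon$ of an exact solution in the maximum norm, with $\varepsilon$ given in binary. It uses ordinary polynomial-time reductions between search problems.

**Proposition 2.1.**

(a) *Computing a Nash equilibrium of a three-player game is FIXP-complete, and approximating one in the above sense is FIXP$_a$-complete* [5].

(b) *If a circuit uses only $+,-,\max,\min$ and multiplication by rational constants, then computing an exact rational fixed point belongs to PPAD* [5].

(c) *Computing a Nash equilibrium of a two-player game is PPAD-complete* [13].

We also use the following consequence of quantifier elimination [14, Theorem 14.16].

**Proposition 2.2.** *There is a polynomial $\pi$ with the following property. Let $E\subset\mathbb R^n$ be defined by a first-order formula of binary length $L$, with at most two quantifier blocks and rational polynomials of degree at most four. Then $E$ is a Boolean combination of sign conditions on nonzero integer polynomials whose degrees are less than $2^{\pi(L)}$ and whose coefficients have absolute values less than $2^{2^{\pi(L)}}$.*

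For $P:\mathbb R^n\to\mathbb R^n$ and $\rho>0$, the *box problem* $\mathrm{Box}(P,\rho)$ asks for $y\in[0,\rho]^n$ such that
$$
P_j(y)>0\Rightarrow y_j=0,\qquad P_j(y)<0\Rightarrow y_j=\rho,\qquad j=1,\dots,n. \tag{2.1}
$$
We again call $P_j$ the force on $y_j$. A mapping is *quadratic* if its components are rational polynomials of degree at most two.

**Lemma 2.1.** *From a three-player game one can construct in polynomial time a quadratic mapping $P$ such that, for every real $\rho\in[2,3]$, a fixed set of coordinates of every solution of $\mathrm{Box}(P,\rho)$ is a Nash equilibrium. For a two-player game the same holds with $P$ affine.*

**Proof.** Scale the payoffs into $[0,1]$, and let $m$ bound the number of strategies of each player. Introduce a variable $y_{is}$ for strategy $s$ of player $i$, and a variable $v_i$ for each player. Let $U_{is}(y)$ be the multilinear payoff of strategy $s$ against the other players' variables. On the box, $0\le U_{is}\le9m^2$. Assign the forces
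$$
9m^2v_i-1-U_{is}(y)\ \text{ to } y_{is},\qquad 1-\sum_s y_{is}\ \text{ to } v_i .
$$

Consider a solution. If $v_i=0$, then all $y_{is}=\rho$, so the force on $v_i$ is negative, a contradiction. If $v_i=\rho$, then all $y_{is}=0$, so that force is positive, again a contradiction. Hence $0<v_i<\rho$ and $\sum_s y_{is}=1$. In particular $y_{is}<\rho$. Therefore $U_{is}(y)\le9m^2v_i-1$, with equality whenever $y_{is}>0$. This is the equilibrium condition. $\square$

## 3. Affine reformulation of quadratic box problems

Let $\sigma(c)=\max_{\xi\in S}c^T\xi$ be the support function of $S$. We call $S$ *curved* if there are rational vectors $c_0,c$ such that
$$
h(t)=\sigma(c_0+tc)\quad\text{is strictly convex on }[0,27]. \tag{3.1}
$$
The length of the interval is immaterial, since $c$ can be rescaled.

**Lemma 3.1.** *A nonempty compact convex semialgebraic set that is not a polytope is curved.*

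**Proof.** The function $\sigma$ is semialgebraic. Hence it is $C^2$ on a dense open semialgebraic set $U$, which has finitely many connected components.

Suppose that its Hessian vanishes on $U$. Then $\nabla\sigma$ takes finitely many values $s_1,\dots,s_k\in S$ on $U$, and $\sigma(c)=\max_i s_i^Tc$ there. By continuity this identity holds everywhere, so $S$ is a polytope.

Thus the Hessian is nonzero and positive semidefinite at some point of $U$. By continuity there are rational $c_0\in U$ and $c$ with $c^T\nabla^2\sigma(c_0)c>0$. Multiplying $c$ by a small positive rational gives (3.1). $\square$

Let $S$ be curved. Since $h$ is not affine, $c^T\xi$ is not constant on $S$. Fix a rational $K>0$ with
$$
\rho:=K\Big(\max_{\xi\in S}c^T\xi-\min_{\xi\in S}c^T\xi\Big)\in[2,3].
$$
The number $\rho$ may be irrational. It does not appear in the data below.

Given a quadratic mapping $P$ on $\mathbb R^n$, we construct an instance of $\mathrm{AVI}(S)$ with blocks
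$$
\xi_0,\qquad \xi_j,\ \eta_j\quad(1\le j\le n),\qquad \zeta_{jk},\ \eta_{jk}\quad(1\le j\le k\le n).
$$
Define the linear expressions
$$
y_j=Kc^T(\xi_j-\xi_0),\qquad z_{jk}=9Kc^T(\zeta_{jk}-\xi_0).
$$
Let $\widetilde P(y,z)$ be the affine mapping obtained from $P$ by replacing each monomial $y_jy_k$ with $z_{jk}-1-y_j-y_k$. The forces are
$$
\begin{aligned}
F_{\xi_0}&=c, & F_{\xi_j}&=\widetilde P_j(y,z)\,c,\\
F_{\eta_j}&=-c_0-(1+y_j)\,c, & F_{\eta_{jk}}&=-(1+y_k)\,c_0-z_{jk}\,c,\\
F_{\zeta_{jk}}&=\big(c^T\eta_{jk}-c^T\eta_j\big)\,c.
\end{aligned}\tag{3.2}
$$
They are affine, have rational coefficients, and can be written down in polynomial time.

**Proposition 3.1.** *At every solution of the instance (3.2), we have $z_{jk}=(1+y_j)(1+y_k)$ for all $j\le k$, and $y$ solves $\mathrm{Box}(P,\rho)$.*

**Proof.** The block $\xi_0$ minimizes $c^T\xi$ over $S$. Hence $y_j\in[0,\rho]$ and $z_{jk}\in[0,9\rho]$. If the force on $\xi_j$ or $\zeta_{jk}$ is a positive multiple of $c$, the corresponding expression is at its lower bound. If it is a negative multiple, the expression is at its upper bound.

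Put $t=1+y_j$ and $t'=z_{jk}/(1+y_k)$. Both numbers lie in $[0,27]$. The block $\eta_j$ maximizes $(c_0+tc)^T\xi$ over $S$, so $c^T\eta_j\in\partial h(t)$. Since $1+y_k>0$, we likewise have $c^T\eta_{jk}\in\partial h(t')$.

If $t'>t$, strict convexity gives $c^T\eta_{jk}>c^T\eta_j$. Then $z_{jk}=0$, which contradicts $t'>t\ge1$. If $t'<t$, it gives the reverse inequality. Then $z_{jk}=9\rho\ge18$, which contradicts $z_{jk}<(1+y_j)(1+y_k)\le16$.

Thus $t'=t$ and $\widetilde P(y,z)=P(y)$. The conditions on the blocks $\xi_j$ now give (2.1). $\square$

**Theorem 3.1.**

(a) *$\mathrm{AVI}(S)$ is FIXP-hard for every curved set $S$, and in particular for every nonempty compact convex semialgebraic set that is not a polytope.*

(b) *$\mathrm{AVI}(\mathbb B)$ is FIXP-complete.*

(c) *If $S$ is a rational polytope with more than one point, computing an exact rational solution of $\mathrm{AVI}(S)$ is PPAD-complete.*

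**Proof.** (a) Apply (3.2) to the mapping of Lemma 2.1. By Proposition 3.1, every solution yields a Nash equilibrium whose probabilities are among the expressions $y_j$.

For an SL-reduction, each probability must be read from a single coordinate. Choose a coordinate vector $e$ and rationals $\alpha>0$, $\beta$ such that $[\beta,\beta+\alpha]\subset\{e^T\xi:\xi\in S\}$. For each probability $y_j\in[0,1]$, add a block $o_j$ with force $(e^To_j-\beta-\alpha y_j)e$. If the scalar factor were positive, $o_j$ would minimize $e^T\xi$, so $e^To_j\le\beta$, a contradiction. A negative factor is excluded in the same way. Hence $e^To_j=\beta+\alpha y_j$, and Proposition 2.1(a) applies.

(b) The projection onto $\mathbb B$ is $\Pi_{\mathbb B}(v)=v/\max\{1,\sqrt{v^Tv}\}$. The solutions are the fixed points of $x\mapsto(\Pi_{\mathbb B}(x_i-F_i(x)))_i$ on $[-1,1]^{2p}$. This proves membership in FIXP, and hardness follows from (a).

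(c) The projection onto $S$ is a fixed continuous piecewise affine mapping with rational pieces. Its components are therefore max–min expressions in rational affine functions. The fixed point formulation in (b), together with Proposition 2.1(b), gives membership in PPAD.

For hardness, apply Lemma 2.1 to a two-player game. Since $P$ is affine, only the blocks $\xi_0,\dots,\xi_n$ are needed, and any rational $c$ with $c^T\xi$ nonconstant on $S$ will do. Proposition 2.1(c) completes the proof. $\square$

## 4. Problems with nonsingular Fischer–Burmeister Jacobians

We call an instance of $\mathrm{AVI}(\mathbb B)$ *regular* if every zero of (1.2) satisfies the strict complementarity condition $(1;x_i)+\lambda_i\in\operatorname{int}\mathcal K^3$ for all $i$, and $J\Phi_{FB}$ is nonsingular there. On a regular instance, Newton's method converges locally quadratically to each KKT point. We show that locating one of these points is nevertheless FIXP$_a$-complete.

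**Lemma 4.1.** *Let $x$ solve an instance of $\mathrm{AVI}(\mathbb B)$, and suppose that each block satisfies $\|x_i\|<1$ or $F_i(x)\ne0$. Then strict complementarity holds. Moreover, $J\Phi_{FB}$ is nonsingular at the KKT point if $\Delta x=0$ is the only vector for which $\Delta F=M\Delta x$ satisfies*
$$
\begin{cases}
\Delta F_i=0, & \text{if }\|x_i\|<1,\\[2pt]
\Delta x_i=-\|F_i(x)\|^{-1}(I-x_ix_i^T)\Delta F_i, & \text{if }F_i(x)\ne0 .
\end{cases}\tag{4.1}
$$

**Proof.** Put $s_i=(1;x_i)$ and $w_i=s_i+\lambda_i$. In the first case $\lambda_i=0$. In the second, $\|x_i\|=1$ and $\lambda_i=\alpha(1;-x_i)$ with $\alpha=\|F_i(x)\|>0$. In both cases $w_i\in\operatorname{int}\mathcal K^3$ and $w_i^2=s_i^2+\lambda_i^2$. Thus $\phi_{FB}$ is smooth near $(s_i,\lambda_i)$, with Jacobian (see [1,3])
$$
\big[I-L_{w_i}^{-1}L_{s_i},\ I-L_{w_i}^{-1}L_{\lambda_i}\big]=L_{w_i}^{-1}\big[L_{\lambda_i},\ L_{s_i}\big].
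$$
A null vector $(\Delta x,\Delta\lambda)$ of $J\Phi_{FB}$ therefore satisfies
$$
\Delta\bar\lambda_i=\Delta F_i,\qquad \lambda_i\cdot(0;\Delta x_i)+s_i\cdot\Delta\lambda_i=0 .
$$
In the first case $L_{s_i}$ is invertible, so $\Delta\lambda_i=0$. In the second case,
$$
-\alpha x_i^T\Delta x_i+\Delta\lambda_{i0}+x_i^T\Delta F_i=0,\qquad 
\alpha\Delta x_i+\Delta F_i+\Delta\lambda_{i0}x_i=0 .
$$
Multiplying the last equation by $x_i^T$ and subtracting the preceding one gives $x_i^T\Delta x_i=0$. Projecting the last equation onto $x_i^\perp$ then gives (4.1). Hence $\Delta x=0$, and the same equations give $\Delta\lambda=0$. $\square$

The second line of (4.1) says that $\Delta x_i$ is the derivative of $-F_i/\|F_i\|$ in the direction $\Delta x$.

We call a solution $y$ of $\mathrm{Box}(P,2)$ *nondegenerate* if $P_j(y)\neq0$ whenever $y_j\in\{0,2\}$, and the principal submatrix of $JP(y)$ indexed by $\{j:0<y_j<2\}$ is nonsingular. An empty matrix counts as nonsingular.

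For the disc, take $c=(1;0)$, $c_0=(0;1)$ and $K=1$. Then $h(t)=\sqrt{1+t^2}$ and $\rho=2$. We make one change to (3.2): in the force on each block $\xi_j$ $(j\geq1)$ and $\zeta_{jk}$, the second component is now the second coordinate of that block. We call the result the *disc instance* of $P$.

**Proposition 4.1.** *At every solution of the disc instance of a quadratic mapping $P$, we have $\xi_j=(y_j-1;0)$ for $j\geq1$, and $y$ solves $\mathrm{Box}(P,2)$. If all solutions of $\mathrm{Box}(P,2)$ are nondegenerate, the disc instance is regular.*

**Proof.** Consider a modified block. If its force vanishes, its second coordinate is zero. Otherwise the block is a negative multiple of its force, and the second coordinate is again zero. Thus a solution of the disc instance also solves (3.2). Since $\xi_0=(-1;0)$, Proposition 3.1 gives the first assertion.

The forces on $\xi_0,\eta_j,\eta_{jk}$ are nonzero. The blocks $\zeta_{jk}$ are interior, because $1\le z_{jk}\le9$. By nondegeneracy, each $\xi_j$ is interior or has a nonzero force. Hence Lemma 4.1 applies.

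Let $\Delta x$ satisfy (4.1). Then $\Delta\xi_0=0$. For a modified block on the boundary, (4.1) gives a zero increment. For a modified block in the interior, it gives zero increments of the force and of the second coordinate.

Put $\gamma(t)=(t;1)/\sqrt{1+t^2}$, and regard $t=1+y_j$ and $t'=z_{jk}/(1+y_k)$ as functions of $x$. At the solution $t=t'$, so (4.1) gives
$$
\Delta\eta_j=\gamma'(t)\Delta t,\qquad \Delta\eta_{jk}=\gamma'(t)\Delta t' .
$$
Since $c^T\gamma'(t)>0$, the equation $\Delta F_{\zeta_{jk}}=0$ implies $\Delta t'=\Delta t$, that is,
$$
\Delta z_{jk}=(1+y_k)\Delta y_j+(1+y_j)\Delta y_k .
$$
Consequently $\Delta\widetilde P=JP(y)\Delta y$. We now have $\Delta y_j=0$ at the boundary indices and $(JP(y)\Delta y)_j=0$ at the others. Nondegeneracy gives $\Delta y=0$, and then all remaining increments vanish. $\square$

The next result removes degeneracy by a deterministic perturbation that the problem itself generates. Doubly exponentially small residuals are used in this way in [5]. Replacing a generic point by a rapidly varying sequence is a device found in [15].

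**Proposition 4.2.** *Given a quadratic mapping $P$ on $\mathbb R^n$ and a rational $\vartheta>0$, one can construct in polynomial time a quadratic mapping $P'$ in variables $(y,\tau)$ with the following properties.*

(a) *All solutions of $\mathrm{Box}(P',2)$ are nondegenerate.*

(b) *There is a vector $\delta$ with $\|\delta\|_\infty\le\vartheta$ such that, for every solution $(y,\tau)$, the vector $y$ solves $\mathrm{Box}(P+\delta,2)$ and is within $\vartheta$ of a solution of $\mathrm{Box}(P,2)$ in the maximum norm.*

**Proof.** Let $E_1$ be the set of $t\in(0,\vartheta]$ such that, whenever $\|\delta\|_\infty\le t$, every solution of $\mathrm{Box}(P+\delta,2)$ is within $\vartheta$ of a solution of $\mathrm{Box}(P,2)$. By compactness, $E_1$ contains all sufficiently small positive numbers.

Let $E_2$ be the set of $\delta\in\mathbb R^n$ for which $\mathrm{Box}(P+\delta,2)$ has a degenerate solution. This set has measure zero. To see this, fix a face of the box with free index set $A$, and consider a degenerate solution in its relative interior. Either $-\delta_A$ is a critical value of $P_A$ on that face, or, for some $j\notin A$, the vector $-(\delta_A,\delta_j)$ lies in the image of the face under $(P_A,P_j)$. The first set of values is null by Sard's theorem. The second is null because the face has dimension $|A|$.

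Both sets have defining formulas of polynomial length with at most two quantifier blocks. For $E_2$, singularity is expressed by the existence of $v\ne0$ with $v_j=0$ at boundary indices and $(JP(y)v)_j=0$ at the others. Let $\ell$ be an integer at least as large as the number $\pi(L)$ of Proposition 2.2 for both formulas, and of polynomial size. Put
$$
D=2^\ell,\qquad t_*=2^{-2^{\ell+1}},\qquad \delta_j=t_*^{D^{j-1}}\quad(j=1,\dots,n).
$$

By Cauchy's root bound, a nonzero univariate integer polynomial with coefficients of absolute value less than $2^{2^\ell}$ has no root in $(0,t_*]$. The polynomials describing $E_1$ therefore have constant signs on this interval, so $t_*\in E_1$.

If $f$ is one of the polynomials describing $E_2$, then $f(t,t^D,\dots,t^{D^{n-1}})$ has the same nonzero coefficients as $f$, because $\deg f<D$. Hence $f(\delta)\ne0$. If $\delta$ belonged to $E_2$, so would a neighborhood of $\delta$. Thus $\delta\notin E_2$.

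Finally, add variables $\tau_0,\dots,\tau_{n\ell+1}$, with force $\tau_0-\frac12$ on $\tau_0$ and force $\tau_k-\tau_{k-1}^2$ on $\tau_k$ for $k\ge1$. Give $y_j$ the force $P_j(y)+\tau_{j\ell+1}$. At every solution, $\tau_k=2^{-2^k}\in(0,2)$, so $\tau_{j\ell+1}=\delta_j$. The Jacobian is block triangular, and its $\tau$-block is unit triangular. Assertion (a) follows from $\delta\notin E_2$, and (b) follows from $t_*\in E_1$. $\square$

**Theorem 4.1.** *The following problem is FIXP$_a$-complete: given an instance of $\mathrm{AVI}(\mathbb B)$, find a rational vector $\hat x$ such that, for some solution $x^*$,*
$$
\|\hat x_i-x_i^*\|<1,\qquad i=1,\dots,p. \tag{4.2}
$$
*It remains FIXP$_a$-hard when restricted to regular instances.*

**Proof.** Membership follows from Theorem 3.1(b), with accuracy $1/2$ in the maximum norm.

For hardness, take a three-player game and an accuracy $\varepsilon=2^{-N}$, and start with the mapping of Lemma 2.1. For each probability variable $y_{is}$, add new variables $a_k,b_k$, $0\le k\le N$. Define affine expressions by
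$$
r_0=y_{is},\qquad r_{k+1}=4a_k-2r_k-1 .
$$
Give $a_k$ the force $a_k-r_k$, and give $b_k$ the force $-r_k$. Call the resulting mapping $P$.

At a solution of $\mathrm{Box}(P,2)$, the variables $y_{is}$ form a Nash equilibrium. By induction, $a_k=\max\{r_k,0\}$ and
$$
r_{k+1}=2|r_k|-1\in[-1,1]. \tag{4.3}
$$
The absolute values of the coefficients of the variables in $r_k$ sum to at most $5\cdot2^k$.

Apply Proposition 4.2 with $\vartheta=\varepsilon^2/80$, and form the disc instance of $P'$. It is regular by Proposition 4.1. Let $\hat x$ and $x^*$ satisfy (4.2). The solution $x^*$ determines a solution of $\mathrm{Box}(P+\delta,2)$, and there is a solution of $\mathrm{Box}(P,2)$ within $\vartheta$ of it. Denote the values of $r_k$ at these two points by $r_k^*$ and $r_k^\circ$, respectively. Then
$$
|r_k^*-r_k^\circ|\le\varepsilon/16\quad(k\le N),\qquad \|\delta\|_\infty\le\varepsilon/16 .
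$$

If $r_k^\circ>\varepsilon/8$, the perturbed force on $b_k$ is negative. Hence $b_k=2$, and the block of $x^*$ representing $b_k$ is $(1;0)$. If $r_k^\circ<-\varepsilon/8$, this block is $(-1;0)$. Let $s_k\in\{-1,1\}$ be the sign of the first coordinate of the same block of $\hat x$, taking $s_k=1$ if that coordinate is zero. By (4.2), $s_k$ is the sign of $r_k^\circ$ unless $|r_k^\circ|\le\varepsilon/8$.

Compute
$$
\hat r_{N+1}=0,\qquad \hat r_k=s_k(1+\hat r_{k+1})/2\quad(k=N,\dots,0).
$$
By (4.3),
$$
|\hat r_k-r_k^\circ|\le\tfrac12|\hat r_{k+1}-r_{k+1}^\circ|+\varepsilon/4 .
$$
Therefore $|\hat r_0-r_0^\circ|\le2^{-N-1}+\varepsilon/2=\varepsilon$. Doing this for every probability gives a point within $\varepsilon$ of one Nash equilibrium. Proposition 2.1(a) completes the proof. $\square$

The constant in (4.2) is optimal, since $\hat x=0$ satisfies the corresponding weak inequalities.

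## 5. An illustrative example: Coulomb friction

Three-dimensional frictional contact is a principal application of second-order cone complementarity [16]. Each contact has a force $r=(r_N;r_T)$ and a relative velocity $u=(u_N;u_T)$ in $\mathbb R\times\mathbb R^2$. The contact law is
$$
0\le r_N\perp u_N\ge0,\qquad r_T\ \text{ minimizes }\ \xi\mapsto u_T^T\xi\ \text{ over }\ \mu r_N\mathbb B. \tag{5.1}
$$

Fix rationals $\mu>0$ and $\kappa\ge1$. An instance of $\mathrm{FC}(\mu,\kappa)$ consists of a rational symmetric matrix $W$ with $I\preceq W\preceq\kappa I$ and a rational vector $b$. The problem is to find the stacked forces $r$ such that (5.1) holds at every contact with $u=Wr+b$. We allow every such matrix, without requiring it to come from a particular mechanical model. Put
$$
\omega=1+\mu^2,\qquad \kappa^*(\mu)=\frac{\sqrt\omega+1}{\sqrt\omega-1}.
$$
For example, $\kappa^*(3/4)=9$.

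Part (a) of the next theorem analyzes the classical projection iteration associated with the formulation of Alart and Curnier [17]. The main assertion is the matching hardness in part (b).

**Theorem 5.1.**

(a) *If $\kappa<\kappa^*(\mu)$, every instance of $\mathrm{FC}(\mu,\kappa)$ has a unique solution. It can be approximated within $\varepsilon$ in time polynomial in the input length and $\log(1/\varepsilon)$.*

(b) *If $\kappa>\kappa^*(\mu)$, then $\mathrm{FC}(\mu,\kappa)$ is FIXP-complete, and approximating a solution in distance is FIXP$_a$-complete.*

**Proof.** (a) For one contact, let $\Gamma(v)$ have normal component $\max\{v_N,0\}$, and let its tangential component be the projection of $v_T$ onto $\mu\max\{v_N,0\}\mathbb B$. For every $\theta>0$, the law (5.1) is equivalent to $r=\Gamma(r-\theta u)$.

The mapping $\Gamma$ is Lipschitz. It vanishes for $v_N<0$ and is the identity for $\|v_T\|<\mu v_N$. For $\|v_T\|>\mu v_N>0$, it equals $(v_N;\mu v_Nv_T/\|v_T\|)$, and hence
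$$
\|J\Gamma(v)d\|^2=\omega d_N^2+\Big(\frac{\mu v_N}{\|v_T\|}\Big)^2\|d_\perp\|^2\le\omega\|d\|^2,
$$
where $d_\perp$ is the part of $d_T$ orthogonal to $v_T$. These three regions cover almost every point, so $\Gamma$ has Lipschitz constant at most $\sqrt\omega$.

Apply $\Gamma$ to each contact and take $\theta=2/(1+\kappa)$. The mapping
$$
r\longmapsto\Gamma\big(r-\theta(Wr+b)\big) \tag{5.2}
$$
has Lipschitz constant at most $\sqrt\omega\,(\kappa-1)/(\kappa+1)$. This fixed number is less than one when $\kappa<\kappa^*(\mu)$. The solution is therefore unique, and $O(\log(2+\|b\|/\varepsilon))$ iterations from the origin approximate it. It suffices to evaluate each iterate with an error that is a small constant multiple of $\varepsilon$, which takes polynomial time.

(b) *Membership.* Compute a rational $R>\|b\|$. For each contact, use the variables
$$
(r_N,r_T,\xi)\in[0,R]\times[-\mu R,\mu R]^2\times[-1,1]^2
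$$
and map them to
$$
\big(\min\{R,\max\{0,r_N-u_N\}\},\ \ \mu r_N\xi,\ \ \Pi_{\mathbb B}(\xi-u_T)\big).
$$
At a fixed point the tangential law holds, and $r_Nu_N\le0$ and $r_T^Tu_T\le0$ at every contact. Hence
$$
\|r\|^2\le r^TWr\le\|b\|\|r\|.
$$
The bound $R$ is therefore inactive, and (5.1) holds. This proves existence and membership in FIXP.

*Hardness.* Let $(M,q)$ be an instance of $\mathrm{AVI}(\mathbb B)$ with $p$ blocks. We use $p$ *main* contacts, with normal forces $a\in\mathbb R^p$ and tangential forces $x\in\mathbb R^{2p}$. We also use $2p$ *auxiliary* contacts, one for each scalar coordinate of $x$. The $j$th auxiliary contact has normal force $\nu_j$ and tangential force $(t_j;t_j')$. It will slide close to the singular configuration of Painlevé's paradox and so amplify a weak coupling.

Put
$$
G=(M-\mu^2I)/\mu,\qquad g=\sum_{i,j}|G_{ij}|.
$$
For a rational $\delta\in(0,1)$ chosen below, let $\gamma=1+\delta g+3\mu(\mu^2+2)/\delta$. Define the velocities paired with these forces by
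$$
\begin{aligned}
u^a&=\omega(a-\mu^{-1}\mathbf 1),\\
u^x&=\omega x-\delta\nu+\delta Gt+q-2(M-\omega I)\mathbf 1,\\
u^\nu&=-\delta x+(\mu^2+\delta^2)\nu-\mu t-2\delta\mathbf 1,\\
u^t&=\delta G^Tx-\mu\nu+(\mu^2+2)t-\gamma\mathbf 1,\\
u^{t'}&=\omega t'.
\end{aligned}\tag{5.3}
$$

The matrix of (5.3) is symmetric. It differs by at most $\delta(2+g)$ in norm from a direct sum of a multiple $\omega I$ of the identity and copies of
$$
\begin{pmatrix}\mu^2&-\mu\\-\mu&\mu^2+2\end{pmatrix}.
$$
The eigenvalues of this last matrix are $\omega\pm\sqrt\omega$, and their ratio is $\kappa^*(\mu)$. Since $\kappa>\kappa^*(\mu)$, there are positive rationals $\alpha$ and $\beta<1$, depending only on $\mu$ and $\kappa$, such that
$$
1\le\alpha(\omega-\sqrt\omega-\beta),\qquad \alpha(\omega+\sqrt\omega+\beta)\le\kappa .
$$
Take $\delta=\beta/(2+g)$ and multiply all velocities by $\alpha$. This does not affect (5.1), and it produces an instance of $\mathrm{FC}(\mu,\kappa)$ in polynomial time.

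Consider any solution. The normal law at the main contacts gives $a=\mu^{-1}\mathbf 1$. Hence $x\in\mathbb B^p$, and every coordinate of $x+2\cdot\mathbf 1$ lies in $[1,3]$.

If $\nu_j=0$, then $t_j=0$ and $u_j^\nu<0$, which is impossible. Thus all $\nu_j$ are positive and $u^\nu=0$, that is,
$$
\delta^2\nu+\mu(\mu\nu-t)=\delta(x+2\cdot\mathbf 1). \tag{5.4}
$$
Since $t_j\le\mu\nu_j$, we obtain $\nu_j\le3/\delta$ and $t_j\le3\mu/\delta$. The choice of $\gamma$ then gives $u_j^t<0$. The tangential law at this contact reads
$$
(t_j;t_j')=-\mu\nu_j\,\frac{(u_j^t;\ \omega t_j')}{\|(u_j^t;\ \omega t_j')\|}.
$$
It follows that $t_j'=0$ and $t_j=\mu\nu_j$. By (5.4), $\delta\nu=x+2\cdot\mathbf 1$. Since $\mu G-I=M-\omega I$,
$$
u^x=\omega x+(M-\omega I)(x+2\cdot\mathbf 1)+q-2(M-\omega I)\mathbf 1=Mx+q .
$$
The tangential law at the main contacts is therefore exactly (1.1) with $S=\mathbb B$. The coordinates of $x$ are coordinates of the friction solution, so Theorems 3.1 and 4.1 give both hardness assertions. $\square$

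## 6. Conclusions

Without monotonicity, affine variational inequalities with rational data are FIXP-complete over products of discs, while they belong to PPAD over products of a fixed rational polytope. Among compact convex semialgebraic sets, every set other than a polytope gives FIXP-hardness.

Strict complementarity and nonsingularity of the FB Jacobian guarantee fast local convergence, but they do not make a solution easier to locate in the worst case. A polynomial-time method satisfying (4.2) on regular instances would solve every problem in FIXP$_a$.

For the algebraic Coulomb friction problem with a fixed coefficient, the iteration (5.2) works below $\kappa^*(\mu)$. No polynomial-time approximation method covers any fixed condition number above this value unless all of FIXP$_a$ is solvable in polynomial time. We have not determined the complexity at $\kappa=\kappa^*(\mu)$, or whether the hard matrices can be realized by assemblies of rigid or elastic bodies.
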